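# The Price of a Hint in Non-Clairvoyant Scheduling: A Sharp Threshold for Expected Query Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

Benomar and Perchet showed that querying the sizes of $o(N)$ jobs out of $N$ leaves the asymptotic competitive ratio of non-clairvoyant scheduling at 2. We determine what a sublinear budget does achieve when the queries are arbitrary, error-free yes/no questions and the budget bounds their expected number. The ratio $2e^{-\kappa}$ requires at least $N\kappa/\ln 2-\log_2(N+1)$ queries. For $\kappa=\rho/\ln N$, the tightness of this bound has a sharp threshold at Euler's constant $\gamma$. If $\rho<\gamma$, the bound is attained up to $O(\ln^3N)$ queries. If $\rho>\gamma$, then $N^{1-\gamma/\rho+o(1)}$ further queries are necessary and sufficient. The lower bounds also hold when the budget can never be exceeded, in which case our upper bound has a larger error term.

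## 1 Introduction

Learning-augmented scheduling algorithms usually receive one prediction per job [12]. Benomar and Perchet [1] proposed instead to give the algorithm a budget of $B$ queries, to be spent at times of its choice. Their oracles answer binary questions for ski rental and the secretary problem, and reveal job sizes for scheduling. For scheduling, they proved that $B=o(N)$ hints do not improve the asymptotic ratio, and they gave an algorithm with ratio about $2-(B/N)^2$.

How far could this be improved by choosing the questions freely? We allow any binary query. A lower bound then covers every binary oracle, and a matching upper bound gives the exact value of a hint.

**Job scheduling.** There are $N$ jobs of unknown sizes $x_1,\dots,x_N>0$, all available at time 0 on one preemptive machine. The cost is the sum of the completion times. The *age* of a job is the work it has received. Let $x_{(1)}\ge\dots\ge x_{(N)}$ be the sorted sizes, with $x_{(k)}=0$ for $k>N$, and let $\delta_k=x_{(k)}-x_{(k+1)}$. The optimal cost is

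$$\mathsf{OPT}(x)=\sum_{k=1}^N\frac{k(k+1)}2\,\delta_k. \tag{1}$$

Round-robin (RR) is 2-competitive, which is asymptotically optimal without hints [11].

**Binary queries.** At any time, the algorithm may choose a measurable set of instances and learn whether $x$ belongs to it. Let $B^\star(N,\kappa)$ be the infimum of the numbers $B$ for which some randomized algorithm, on every instance of $N$ jobs, has expected cost at most $2e^{-\kappa}\mathsf{OPT}(x)$ and makes at most $B$ queries in expectation. A budget that can never be exceeded is called *hard*.

### 1.1 Organization and contributions

Let $\gamma=0.5772\ldots$ be Euler's constant. Our main result is that for every $\eta>0$ there are $\kappa_0,C>0$ such that, for all $N\ge2$ and $0<\kappa\le\kappa_0$,

$$Ne^{-(\gamma+\eta)/\kappa}-\ln(N+1)-1\;\le\;B^\star(N,\kappa)\ln2-N\kappa\;\le\;Ne^{-(\gamma-\eta)/\kappa}+C\ln^3N. \tag{2}$$

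The estimate is uniform in $N$ and $\kappa$. It therefore describes sublinear budgets, on which an estimate with error $o(N)$ would say nothing.

Section 2 gives the lower bound, through a Kraft-type inequality. Section 3 gives the upper bound, through a randomized variant of RR whose random choices are selected by the queries. Section 4 derives the threshold and compares binary queries with size queries. The proofs of the lemmas and theorems follow the references.

### 1.2 Related work

The closest work is the follow-up [2] to [1]. When the sizes of $wN$ uniformly random jobs are revealed, it proves an upper bound of $2-w$ and a lower bound of $2-w-(3-2\sqrt2)w(1-w)$. Other restricted forms of information include progress bars [3], stochastic signals [5] and finite hypothesis classes [7]. One-bit size predictions have been studied in stochastic queues [9, 10]. Arbitrary bits are the subject of advice complexity [4], but we know of no earlier published lower bound on their number for this problem.

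Several of our tools are borrowed. The query-free case of Lemma 2.1 is a Laplace-transform version of a theorem of Weber [13] on log-concave job sizes. For a constant weight, it is the memorylessness argument of [11]. We use it as in Shannon's lower bound in rate-distortion theory [6]. The upper bound turns relative entropy into queries by the rejection sampling lemma of Harsha et al. [8].

## 2 Lower bounds for every binary oracle

An algorithm that makes few queries can be cheap only on a set of instances of small volume. The next lemma is a weighted form of this statement.

**Lemma 2.1.** *Let $g:[0,\infty)\to(0,\infty)$ be bounded and log-concave, and let $\hat g(z)=\int_0^\infty g(r)e^{-zr}dr$. If a deterministic algorithm has cost $\mathsf A(x)$ and makes $B(x)$ queries, then for every $\lambda>0$,*

$$\int_{(0,\infty)^N}2^{-B(x)}e^{-\lambda\mathsf A(x)}\prod_{i=1}^Ng(x_i)\,dx\le\prod_{k=1}^N\hat g(\lambda k).$$

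We apply it to random instances with density proportional to $e^{-\mathsf{OPT}(x)}$.

**Theorem 2.2.** *For all $N\ge1$ and $\kappa>0$,*

$$B^\star(N,\kappa)\ln2\ge N\kappa-\ln(N+1).$$

*Moreover, for every $\eta>0$, the left inequality of (2) holds for all $N$ and all $0<\kappa\le\kappa_0(\eta)$.*

The first bound uses $g=1$. It says that $B$ queries give a ratio of at least $2^{1-B/N}(N+1)^{-1/N}$. The second uses a weight that measures the work done below a fixed age.

## 3 Round-robin with shelves

Our algorithm runs RR on a *pool* of jobs of equal age and keeps the other jobs on three *shelves*. A job is *fresh* while it is in the pool and has never been shelved. A job recalled from shelf 1 runs to completion. A job recalled from shelf 2 or 3 runs until it completes or reaches the age of the pool, which it then rejoins.

Throughout, $\theta=e^{-\kappa}$ and $\varepsilon=e^\kappa-1$.

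### 3.1 A plan for a single job

The probabilities of these operations come from a model of one job, with its own time variable $t\in[0,L]$. A *plan* consists of an increasing function $a(t)$ with $a(0)=0$, a probability $q$, and rates $r_1(t),r_2(t),r_3(t)$. It generates a random *story* as follows.

- The job starts on shelf 2 with probability $q$, and is fresh otherwise.
- In the pool at time $t$, it has age $a(t)$. If fresh, it moves to shelf $j$ at rate $r_j(t)$.
- On shelf $j$, it is recalled at rate $j$. The ensuing run takes no model time.
- Work done at time $t$ completes the job with hazard $e^{-t}$ per unit of work.
- If unfinished at time $L$, the job is run to completion at that time.

Let $X$ be the size of the job and $T$ its completion time. Let $t(u)$ be the time at which it is processed at age $u$, taken right-continuous. Put $S(u)=\mathbf P(X>u)$ and $v=e^{-L}$.

Let $m_0(t)$ be the probability of being fresh at time $t$, and $m_j(t)$ that of being on shelf $j$. A *tick* is a story in which the job completes while fresh, before time $L$. Tick times have density $\phi=e^{-t}a'm_0$. Given an integer $R$, define seven actions with probabilities

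$$p_{\text{shelve }j}=\frac{r_jm_0}\phi\quad(j=1,2,3),\qquad p_{\text{recall }1}=\frac{m_1}{R\phi},\qquad p_{\text{recall }j}=\frac{jm_j}\phi\quad(j=2,3),$$

and $p_{\rm pass}$ equal to one minus their sum.

**Lemma 3.1.** *Fix $\gamma_0\in(0,\gamma)$. There are $C,\kappa_0>0$ and an integer $R\ge2$ such that, for $0<\kappa\le\kappa_0$ and $1\le L\le\gamma_0/\varepsilon$, some plan satisfies:*

1. *$\mathbf P(T\ge t)=e^{-t}$ for $t\in[0,L]$.*
2. *$\mathbf E[e^{-t(u)}\mathbb 1(X>u)]\le\theta(S(u)+Cv)^2$ for all $u\ge0$, and $\mathbf E\ln(1+\theta X)\le1+CLv$.*
3. *$(\ln m_0)'\le-1/2$, $\phi\le2m_0$, $r_j\le1$ and $p_{\rm pass}\ge1/4$. Every action $\alpha$ has $p_\alpha(t)\ge\varepsilon\min(t,1)/C$ and $|p_\alpha'(t)|\le C\varepsilon$.*

### 3.2 The algorithm

The algorithm estimates model time by counting fresh jobs. On $n$ jobs, let $\hat t(k)$ be the point of $[1/n,L]$ at which $nm_0$ is closest to $k$.

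**Algorithm 1: Round-robin with shelves**

```
Input: n jobs, and the plan and integer R of Lemma 3.1
1  Put each job on shelf 2 independently with probability q;
   the other jobs form the pool
2  while the pool is not empty do
3     run RR on the pool until a job completes
4     if that job was fresh then
5        k ← number of fresh jobs
6        draw an action α with probability p_α(t̂(k)), and execute it:
            pass:            do nothing
            shelve j:        move a uniformly random fresh job to shelf j
            recall 1:        R times, recall a uniformly random job of shelf 1
            recall j = 2,3:  recall a uniformly random job of shelf j
7  Run the jobs left on the shelves to completion, in index order
```

A choice from an empty set is skipped. Ties are handled by simulating an infinitesimal increase of each size, ordered by index. This is possible because the size of a job is known once it completes.

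Jobs are interrupted only at ages equal to job sizes. The cost therefore has the form $\sum_kc_k\delta_k$, where the coefficients $c_k$ depend only on the ranking of the jobs and on the random choices. Let $Q$ be the law of these choices. The next lemma shows that a small change of law makes every coefficient small in expectation.

**Lemma 3.2.** *In the setting of Lemma 3.1, there is a constant $C$ such that the following holds for $n\ge\max(C,e^L)$. For every ranking of the jobs, there is a law $P$ on the choices of Algorithm 1 with*

$$\mathrm{KL}(P\|Q)\le n\kappa+C(nLv+\ln^3n),\qquad \mathbf E_P[c_k]\le\theta(k+Cnv)^2\quad(1\le k\le n).$$

### 3.3 Spending the budget

The queries first identify a few of the largest jobs, which are postponed to the end. They then select, among samples from $Q$, one that is distributed as $P$.

**Theorem 3.3.** *For every $\eta>0$ there are $\kappa_0,C>0$ such that the right inequality of (2) holds for all $N\ge2$ and $0<\kappa\le\kappa_0$. All queries can be made at time 0.*

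**Theorem 3.4.** *Under the same conditions, a randomized algorithm achieves the ratio $2e^{-\kappa}+CN^{-1/4}\ln N$ with a hard budget $B$ satisfying*

$$B\ln2\le N\kappa+Ne^{-(\gamma-\eta)/\kappa}+CN^{3/4}\ln N.$$

## 4 What few hints achieve

Substituting $\kappa=\rho/\ln N$ in (2), with $\eta$ arbitrarily small, gives the threshold.

**Corollary 4.1.** *Fix $\rho>0$ and let $\kappa=\rho/\ln N$. As $N\to\infty$,*

$$B^\star(N,\kappa)-\frac{N\kappa}{\ln2}=\begin{cases}O(\ln^3N)&\text{if }\rho<\gamma,\\ N^{1-\gamma/\rho+o(1)}&\text{if }\rho>\gamma.\end{cases}$$

Thus, apart from a polylogarithmic overhead, each query multiplies the optimal ratio by $2^{-1/N}$, until the expected budget reaches about $\gamma N/(\ln2\cdot\ln N)$. Estimate (2) also shows that the optimal ratio is $2-(2\ln2+o(1))B/N$ for every expected budget with $\ln^3N\ll B\ll N$.

For linear budgets, the error terms of Theorem 3.4 vanish in the limit. Solving for $\kappa$ in Theorems 2.2 and 3.4 gives the following.

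**Corollary 4.2.** *With a hard budget $\lfloor wN\rfloor$, the lower and upper limits of the optimal randomized ratio as $N\to\infty$ both have the form*

$$2^{1-w}+\exp\Big(-\frac{\gamma+o(1)}{w\ln2}\Big)\qquad(w\to0).$$

The initial gain is $2\ln2\approx1.386$ per unit of $w$. By [2], the gain from the exact sizes of uniformly random jobs is at most $4-2\sqrt2\approx1.172$ per unit. For small $w$, a well-chosen bit is therefore worth more than the exact size of a random job.

## 5 Conclusion

For ratios close to 2, we determined the expected number of binary queries needed, and found where the volume bound stops being tight. For hard budgets we prove the lower bound above the threshold, but not the polylogarithmic error below it. Our queries depend on the ranking of all the jobs, and we make no claim that they can be evaluated efficiently. It remains open how closely simpler queries can approach (2).

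# Omitted proofs

Euler's constant enters both bounds through the entire function $I(y)=\int_0^y(1-e^{-s})\,ds/s$. For $y>0$ it satisfies the classical identity

$$I(y)=\ln y+\gamma+\int_y^\infty\frac{e^{-s}}s\,ds. \tag{3}$$

## A Lower bounds for every binary oracle

### A.1 Proof of Lemma 2.1

Let $Z_n=\prod_{k\le n}\hat g(\lambda k)$ and $J_z(u)=\hat g(z)^{-1}\int_0^\infty g(u+r)e^{-zr}dr$. Then $J_z(u)$ is the mean of $g(u+r)/g(r)$ under the density proportional to $g(r)e^{-zr}$. This ratio is nonincreasing in $r$ by log-concavity, and the law of $r$ decreases stochastically with $z$. Hence $J_z(u)$ is nondecreasing in $z$.

We show by induction that every query-free algorithm on $n$ jobs satisfies, for all $u_1,\dots,u_n\ge0$,

$$\int e^{-\lambda\mathsf A(x)}\prod_ig(u_i+x_i)\,dx\le Z_n\prod_iJ_{\lambda n}(u_i). \tag{4}$$

The case $n=0$ is trivial. Let $n\ge1$ and $z=\lambda n$. Until the first completion, job $i$ has received a fixed amount of work $e_i(s)$ by time $s$, where $e_i$ is continuous and $\sum_ie_i(s)\le s$. Instances on which no job completes contribute zero. Those on which two jobs are first simultaneously form a null set.

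If job $j$ is first, it completes at a time $s$ determined by $x_j$, and $x_i>e_i(s)$ for $i\ne j$. The cost is $ns$ plus the cost of a query-free algorithm on the remainders. By induction and the monotonicity of $J$, the integral in (4) is at most

$$Z_{n-1}\sum_j\int g(u_j+x_j)e^{-zs}\prod_{i\ne j}J_z(u_i+e_i(s))\,dx_j.$$

Now $s\ge x_j+\sum_{i\ne j}e_i(s)$, and

$$e^{-zy}J_z(u+y)=\hat g(z)^{-1}\int_y^\infty g(u+r)e^{-zr}dr.$$

So the $j$-th integral is at most $\hat g(z)^{1-n}$ times the integral of $\prod_ig(u_i+x_i)e^{-zx_i}$ over the instances where $j$ is first. These sets are disjoint, which gives (4).

Finally, take an algorithm with queries and replace the answers by fair coins, letting it idle if its behavior becomes undefined. For fixed coins it is query-free. On instance $x$, all the coins it reads are correct with probability $2^{-B(x)}$. Averaging (4) over the coins, with all $u_i=0$, proves the lemma. □

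### A.2 Proof of Theorem 2.2

By (1), $\int e^{-\mathsf{OPT}(x)}dx=2^N/(N+1)!$. Draw $x$ with the corresponding normalized density. The gaps $\delta_k$ are then independent exponentials with rates $k(k+1)/2$. Thus $\mathbf E\,\mathsf{OPT}(x)=N$, and the differential entropy of $x$ is $\mathcal H=N+N\ln2-\ln((N+1)!)$.

Consider an algorithm with ratio $2e^{-\kappa}$ and expected budget $B$. Apply Lemma 2.1 and Jensen's inequality for each value of its seed, and average over the seed. This gives

$$\mathcal H-B\ln2-\lambda\,\mathbf E\,\mathsf A(x)+\sum_i\mathbf E\ln g(x_i)\le\sum_k\ln\hat g(\lambda k).$$

With $\lambda=e^\kappa/2$ we have $\lambda\,\mathbf E\,\mathsf A(x)\le N$, so

$$B\ln2\ge N\kappa-\ln(N+1)+\sum_i\mathbf E\ln g(x_i)-\sum_k\ln\big(\lambda k\,\hat g(\lambda k)\big). \tag{5}$$

For $g=1$ both sums vanish, which proves the first claim.

For the second, let $K=\lfloor Ne^{-(\gamma+\eta/2)/\kappa}\rfloor$. If $K<(32/\eta)^2$ and $\kappa$ is small, then $Ne^{-(\gamma+\eta)/\kappa}\le1$ and the first claim suffices. Otherwise put

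$$A=2/K,\qquad \ell=\ln(N/K),\qquad g(u)=\exp\big(\kappa^2\min(u,A)/A\big).$$

The variable $x_{(k)}$ has mean $2/k-2/(N+1)$ and standard deviation at most $2k^{-3/2}$. For $k\ge K$ its mean is at most $A$, so

$$\mathbf E\min(x_{(k)},A)\ge\frac2k-\frac2{N+1}-2k^{-3/2}.$$

For $k<K$ use the bound at $K$. Summing gives

$$\sum_i\mathbf E\ln g(x_i)\ge\kappa^2K\big(\ell-4/\sqrt K\big).$$

Next, $z\hat g(z)$ is the mean of $g$ under the exponential law of rate $z$. Since $e^y-1\le(1+\kappa^2)y$ on $[0,\kappa^2]$,

$$\sum_k\ln\big(\lambda k\,\hat g(\lambda k)\big)\le\frac{(1+\kappa^2)\kappa^2}A\sum_{k=1}^N\frac{1-e^{-\lambda kA}}{\lambda k}\le\kappa^2K(1+\kappa^2)e^{-\kappa}I(e^{\kappa+\ell}).$$

By (3), the difference of the two sums in (5) is at least

$$\kappa^2K\Big[\ell-\frac4{\sqrt K}-(1+\kappa^2)e^{-\kappa}\big(\ell+\kappa+\gamma+e^{-\ell}\big)\Big].$$

As $\ell\ge(\gamma+\eta/2)/\kappa$, the bracket is at least $\eta/2-\eta/8-O(\kappa)$, which exceeds $\eta/4$ for small $\kappa$. For small $\kappa$ we also have $\kappa^2K\eta/4\ge Ne^{-(\gamma+\eta)/\kappa}$. □

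## B Round-robin with shelves

Constants may depend on $\gamma_0$, but not on $\kappa$, $L$ or $n$. The symbol $*$ denotes convolution on $[0,\infty)$.

### B.1 Proof of Lemma 3.1

The aim is to make the size follow the survival function $S_\theta(u)=1/(1+\theta u)$ while the completion time remains exponential. We prescribe the flow to shelf 1. We then solve for the age of the pool and for the flows to the other shelves.

**Step 1: the flow to shelf 1.** Let $\pi_0=(1-\gamma_0/\gamma)/2$. Fix $\beta\in(0,1/2)$ such that

$$e^{2\beta/\pi_0}(\gamma_0/\gamma+10\beta)<1. \tag{6}$$

Put $D(\tau)=e^\tau I'(e^\tau-1)-1$ and $F=D+D'$. We have $D(0)=0$. By (3), $D$ and all its derivatives are $O(e^{-\tau})$, and $\int_0^\infty F=\gamma$. Define $b$ by $\int_0^\infty\tau F(\tau)\,d\tau=\gamma(b+\beta)$.

For a small $\xi>0$, write $s=\xi^2t$ and set

$$\gamma\Sigma(t)=t-(1-\xi)te^{-s}+b(1-e^{-s}),\qquad\sigma=\Sigma',\qquad\psi_0=t-\Sigma*F.$$

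Then $\gamma\sigma\ge\xi-|b|\xi^2>0$, $\sigma(0)=O(\xi)$ and $\sigma'=O(\xi^2)$. Extending $\Sigma$ by zero to negative arguments, we get $\Sigma(t-\tau)=\Sigma(t)-\tau\sigma(t)+O(\xi(\tau+\tau^2))$. Hence, uniformly in $t$,

$$\begin{aligned}
\psi_0&=t-\gamma\Sigma+\gamma(b+\beta)\sigma+O(\xi)=\Big(\frac{1-\xi}{\xi^2}+b+\beta\Big)se^{-s}+\beta(1-e^{-s})+O(\xi),\\
\psi_0'&=1-\sigma*F=(1-s)e^{-s}+O(\xi),\\
\psi_0''&=-\sigma(0)F-\sigma'*F=O(\xi).
\end{aligned}$$

We can therefore fix $\xi$ so that, everywhere,

$$\psi_0'+2\psi_0\ge\beta,\qquad\psi_0''+3\psi_0'+2\psi_0\ge\beta. \tag{7}$$

The function $\psi_0$ and all its derivatives are bounded. As $t\to\infty$, we have $\gamma\Sigma=t+b+o(1)$, $\psi_0\to\beta$ and $\psi_0',\psi_0''\to0$.

Let $\Delta=1-e^{-t}-\sigma*D$ and $\bar\Delta(t)=\int_0^t\Delta$. Then $\Delta+\bar\Delta=\psi_0$, so $\bar\Delta=\psi_0*e^{-t}$. Both $\Delta$ and $\bar\Delta$ are bounded with all their derivatives, $\bar\Delta\to\beta$ and $\Delta\to0$. Finally, $\pi:=1-\varepsilon\Sigma$ lies in $[\pi_0,1]$ on $[0,L]$ for small $\varepsilon$.

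**Step 2: two equations.** Write $y=e^{-r}(a(t)-a(r))$. We seek functions $a$ and $\psi$, vanishing at 0, such that on $[0,L]$

$$\int_0^{a(t)}S_\theta-t=3\varepsilon\psi(t)+\varepsilon\int_0^t\sigma(r)\big[I(y)-(t-r)\big]dr, \tag{8}$$

$$1-e^tS_\theta(a(t))=2\varepsilon\psi(t)+\varepsilon\int_0^t\sigma(r)\big[1-e^{t-r}I'(y)\big]dr. \tag{9}$$

Put $1+a(t)=e^{t+\varepsilon z(t)}$, and define

$$K_1(\tau,\zeta_1,\zeta_2)=I(e^{\tau+\zeta_1}-e^{\zeta_2})-\tau-\zeta_1,\qquad K_2(\tau,\zeta_1,\zeta_2)=e^\tau I'(e^{\tau+\zeta_1}-e^{\zeta_2})-e^{-\zeta_1}.$$

With arguments $(t-r,\varepsilon z(t),\varepsilon z(r))$, the brackets in (8) and (9) equal $\varepsilon z(t)+K_1$ and $1-e^{-\varepsilon z(t)}-K_2$. By (3), the functions $K_1-\gamma$ and $K_2$ and all their partial derivatives are $O(e^{-\tau})$ for $|\zeta_1|,|\zeta_2|\le1$. At $\zeta_1=\zeta_2=0$ we have $K_1=\int_0^\tau D$ and $K_2=D$.

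Use $1+\theta a=(e^{t+\varepsilon z}+\varepsilon)/(1+\varepsilon)$, and divide the equations by $\varepsilon$. Taylor's formula turns them into

$$\pi z+\bar\Delta+\varepsilon\mathcal R_1[z]=3\psi,\qquad\pi z-\Delta+\varepsilon\mathcal R_2[z]=2\psi.$$

Each remainder is a sum of two terms. The first is a smooth function of $\varepsilon$, $z(t)$, $e^{-t}$ and $\varepsilon\Sigma(t)$. The second is the integral of $\sigma(r)$ times a smooth function of $(t-r,z(t),z(r))$ that is $O(e^{-(t-r)})$ with all its derivatives. Both vanish at $t=0$ when $z(0)=0$. So $\mathcal R_1$ and $\mathcal R_2$ map the space $\{z\in C^3[0,L]:z(0)=0\}$ to itself. On any fixed ball they are bounded and Lipschitz, uniformly in $L$ and in small $\varepsilon$.

Eliminating $\psi$ gives

$$z=\pi^{-1}\big(3\Delta+2\bar\Delta+\varepsilon(2\mathcal R_1[z]-3\mathcal R_2[z])\big).$$

For small $\varepsilon$ the contraction principle provides a solution, and in $C^3[0,L]$

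$$z=\pi^{-1}(3\Delta+2\bar\Delta)+O(\varepsilon),\qquad\psi=\psi_0+O(\varepsilon).$$

In particular $e^{-t}a'=1+O(\varepsilon)$ in $C^2$, so $a$ is increasing.

**Step 3: the plan and property 3.** Let $\chi=(6\varepsilon e^{2t}\psi)'/a'$. Set $q=\chi(0)/2$, and define the flows to the shelves by

$$\lambda_1=\varepsilon\sigma e^{-t},\qquad\lambda_2=\tfrac12e^{-2t}\chi',\qquad\lambda_3=\tfrac13e^{-3t}\chi a'.$$

Then $q=3\varepsilon+O(\varepsilon^2)$ and, in $C^1$,

$$e^t\lambda_2=3\varepsilon(\psi_0''+3\psi_0'+2\psi_0)+O(\varepsilon^2),\qquad e^t\lambda_3=2\varepsilon(\psi_0'+2\psi_0)+O(\varepsilon^2).$$

By (7), each $e^t\lambda_j$ is $\Theta(\varepsilon)$, with derivative $O(\varepsilon)$.

Let $m_0$ solve $m_0'=-e^{-t}a'm_0-\sum_j\lambda_j$ with $m_0(0)=1-q$. Put $\Xi(t)=\int_0^t(e^{-r}a'(r)-1)\,dr=\varepsilon\int_0^tz+O(\varepsilon)$. Then

$$e^{t+\Xi(t)}m_0(t)=1-q-\int_0^te^{r+\Xi(r)}\sum_j\lambda_j(r)\,dr.$$

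As $\varepsilon\to0$, the limits in Step 1 and the bound $\varepsilon L\le\gamma_0<1$ give

$$|\Xi|\le2\beta/\pi_0+o(1),\qquad\int_0^Le^r\sum_j\lambda_j(r)\,dr\le\gamma_0/\gamma+10\beta+o(1).$$

By (6), $e^tm_0=\Theta(1)$. The rates $r_j=\lambda_j/m_0=O(\varepsilon)$ thus define a plan whose fresh probability is $m_0$.

The functions $e^tm_0$ and $e^t\phi$ are $\Theta(1)$, with derivatives $O(\varepsilon)$. The equations $m_j'=\lambda_j-jm_j$ give $e^tm_1=\varepsilon\Sigma\le1$. For $j=2,3$, they show that $e^tm_j$ lies between constant multiples of $\varepsilon\min(t,1)$ and $\varepsilon$. All three functions $e^tm_j$ have derivative $O(\varepsilon)$. Choose a constant $R\ge2$ with $m_1/(R\phi)\le1/2$. Property 3 follows for small $\varepsilon$.

**Step 4: properties 1 and 2.** Temporarily let shelved jobs keep waiting for their recall after time $L$, with hazard $e^{-t'}$ if recalled at time $t'$. Let $S^\circ$ be the resulting survival function on $[0,a(L)]$. For $t<L$, let $W(t)$ be the expected work done by time $t$. We compute

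$$\int_0^{a(t)}S^\circ-W(t)\qquad\text{and}\qquad e^t\big(\mathbf P(T>t)-S^\circ(a(t))\big). \tag{10}$$

Work and completions in the pool contribute to neither quantity.

Consider recalls from shelves 2 and 3 at time $t'>t$, and put $\mu=e^{-t'}$. The density in $t'$ of the runs that pass through age $a(t)$ is

$$\mu^2\Big(\chi(0)e^{-\mu a(t)}+\int_0^t(\chi'+\mu\chi a')(r)\,e^{-\mu(a(t)-a(r))}dr\Big)=\mu^2\chi(t).$$

Since $\int_0^t\chi\,da=6\varepsilon e^{2t}\psi$, the runs from these shelves after time $t$ do work $3\varepsilon\psi$ at ages below $a(t)$. They complete a probability mass $2\varepsilon e^{-t}\psi$ at those ages.

A job put on shelf 1 at time $r\le t$ later runs with a hazard that is uniform on $(0,e^{-r})$. It survives to age $a(t)$ with probability $I'(y)$, and receives expected further work $e^rI(y)$ up to that age. It is unfinished at time $t$ with probability $e^{r-t}$, and has received expected further work $e^r(t-r)$ by then.

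The quantities (10) therefore equal the right sides of (8) and (9). Let $h=(S^\circ-S_\theta)\circ a$. Subtracting gives

$$W(t)-t=\int_0^th\,da,\qquad\mathbf P(T>t)-e^{-t}=h(t).$$

Also $\mathbf P(T>t)=1-\int_0^te^{-r}dW(r)$, so $h(t)=-\int_0^te^{-r}h\,da$. Gronwall's lemma gives $h=0$ and $W(t)=t$. This proves property 1.

Now restore the rule at time $L$, which affects an event of probability $v$. For $u\le a(L)$ we get $|S(u)-S_\theta(u)|\le v$. The quantity $\mathbf E[e^{-t(u)}\mathbb 1(X>u)]$ is the right-continuous, nonincreasing density of $X$. On $[0,a(L)]$ it is at most $-S_\theta'+v^2=\theta S_\theta^2+v^2$. Beyond $a(L)=\Theta(1/v)$, it is $O(v^2)$ by monotonicity. This proves the first part of property 2. Finally $\mathbf EX=L+1$, so

$$\mathbf E\ln(1+\theta X)=\int_0^\infty\theta S_\theta S\le1+v\ln(1+a(L))+\frac{L+1}{a(L)}\le1+CLv.\qquad\square$$

### B.2 Proof of Lemma 3.2

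We generate auxiliary sizes together with a run of the algorithm, and then condition on their ranking. The algorithm can act only when a fresh job completes. We therefore attach a tick to every *move*, meaning every transfer to or from a shelf at a time in $(0,L)$.

**Step 1: the construction.** Define a finite measure $\Gamma$ on *clusters* of stories. There are three kinds of cluster.

- A single tick carrying the action pass, with density $\phi p_{\rm pass}$.
- A story that is not a tick and has no recall from shelf 1, weighted as in the plan. It comes with one tick at the time of each of its moves, carrying the corresponding action.
- A tick at time $t$ carrying the action recall 1, with density $m_1(t)/R$. It comes with an ordered list of $R$ independent stories conditioned on a recall from shelf 1 at time $t$, and with one tick at each of their shelving times, carrying the action shelve 1.

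Ticks carrying $\alpha$ have total density $\phi p_\alpha$. Summing over the members of a cluster thus recovers exactly the law of the plan. In particular, if $w_s$ is the mass of the clusters of size $s\in\{1,2,3,2R+1\}$, then $\sum_ssw_s=1$. Also $w_1$ is bounded below by a positive constant.

Draw $\lfloor nw_s\rfloor$ clusters of each size $s>1$, independently, from the normalized restrictions of $\Gamma$. For each $s>1$, add one further group: a cluster of size $s$ with probability $nw_s-\lfloor nw_s\rfloor$, and $s$ independent singletons otherwise. Fill up to $n$ jobs with independent singletons, and label the jobs uniformly at random.

The configuration is a union of independent *groups* of at most $d=2R+1$ jobs. The expected sum of any function over its stories is $n$ times the mean of that function under the plan. The number $n_s$ of clusters of size $s$ has mean $nw_s$, and differs from it by $O(1)$.

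The configuration specifies sizes $X_1,\dots,X_n$ and choices for Algorithm 1, where fresh jobs that survive to time $L$ carry the action pass. On these sizes and choices, the algorithm performs the work of the stories in nondecreasing order of model time. Let $P$ be the law of the choices given the ranking of the $X_i$. That ranking is uniform and independent of the unlabeled configuration.

**Step 2: the cost.** For groups $i,j$, let $F_{ij}(u)$ count the pairs formed by a job of group $i$ with $X>u$ and a job of group $j$ whose completion time is at least the first job's $t(u)$. This function is nonincreasing, and

$$c_k\le\sum_{i,j}F_{ij}(X_{(k+1)})\le dk+\sum_{i\ne j}F_{ij}(X_{(k+1)}).$$

Let $H$ be any nonincreasing function determined by two groups, and let $\bar H=\mathbf EH$. Let $Y$ be the $k$-th largest size outside these groups, or 0 if there is none. Then $X_{(k+2d)}\le Y\le X_{(k)}$, and $\mathbf EH(Y)=\mathbf E\bar H(Y)$ by independence. Hence

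$$\mathbf EH(X_{(k)})\le\mathbf E\bar H(X_{(k+2d)}),\qquad\mathbf E\bar H(X_{(k)})\le\mathbf EH(X_{(k+2d)}). \tag{11}$$

By independence and properties 1 and 2,

$$\sum_{i\ne j}\mathbf EF_{ij}(u)\le n^2\,\mathbf E[e^{-t(u)}\mathbb 1(X>u)]\le\theta(nS(u)+Cnv)^2.$$

Put $V=nS(X_{(k+1+2d)})$. The first inequality of (11) gives $\mathbf E_P[c_k]\le dk+\theta\,\mathbf E(V+Cnv)^2$.

To bound $V$, let $N_i(u)$ count the sizes above $u$ in group $i$. Then

$$(nS(u))^2\le\sum_{i\ne j}\mathbf E[N_i(u)N_j(u)]+d\,nS(u).$$

The second inequality of (11) gives $\mathbf EV^2\le(k+1+4d)^2+d\,\mathbf EV$, so $(\mathbf EV^2)^{1/2}\le k+1+5d$. Since $nv\ge1$, the bound on $\mathbf E_P[c_k]$ follows.

**Step 3: the likelihood ratio.** As a reference law, draw independent sizes with density $f(u)=\theta(1+\theta u)^{-2}$ and run Algorithm 1 on them. Let $G$ be the log-likelihood ratio of our sizes and choices against this reference. Rankings are uniform under both laws. By symmetry and data processing, $\mathrm{KL}(P\|Q)\le\mathbf EG$ for every ranking.

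For a story, let $\nu$ be its number of moves and $\Lambda$ the integral of its total move rate. Let $U=\int_0^Xe^{-t(u)}du$, and let $q_0\in\{q,1-q\}$ be the probability of its initial position. Then $\mathbf E\nu=\mathbf E\Lambda$, and $U$ is a standard exponential variable. The density of the story, in its size and move times, is $q_0e^{-\Lambda-T-U}$ times the rates of its moves.

For a move, let $m(t)$ denote the probability $m_j(t)$ of the position that the job leaves. With respect to Lebesgue measure on the sizes, the density of a cluster is

$$\prod_{\rm jobs}q_0e^{-\Lambda-T-U}\ \prod_{\rm ticks}p_\alpha(t)\ \prod_{\rm moves}\frac1{m(t)}. \tag{12}$$

Indeed, a move with its own tick has rate $\phi p_\alpha/m$, and $\phi\,dt$ is the weight of that tick's story. For a recall from shelf 1, the tick has weight $\phi p_\alpha\,dt$, and conditioning divides the density of each of the $R$ stories by $m_1$.

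The sizes and choices determine the clusters. Their joint density is thus at most the product of (12) over the clusters, multiplied by $\frac1{n!}\prod_sn_s!\,w_s^{-n_s}$. The total number of moves is $M=n-\sum_sn_s$. By Stirling's formula, the logarithm of the last factor is at most $G_0+M(1-\ln n)$, where

$$G_0=\sum_sn_s\ln\frac{n_s}{nw_s}+O(\ln n).$$

Under the reference law, the choices have probability at least

$$\prod_{\rm jobs}q_0\,4^{-\mathbb 1(T=L)}\ \prod_{\rm ticks}p_\alpha(\hat t)\ \prod_{\rm moves}\frac1K.$$

Here $\hat t$ is the estimate used at the tick, and $K$ is the number of jobs from which the moved job is chosen. Consequently $G\le G_0+G_1+G_2+G_3$, with

$$G_1=\sum_{\rm jobs}\big[\nu-\Lambda-T-U-\ln f(X)+\mathbb 1(T=L)\ln4\big],$$

$$G_2=\sum_{\rm moves}\ln\frac K{nm(t)},\qquad G_3=\sum_{\rm ticks}\ln\frac{p_\alpha(t)}{p_\alpha(\hat t)}.$$

**Step 4: the first three terms.** Since $|n_s-nw_s|=O(1)$, we have $n_s\ln(n_s/(nw_s))\le Cn_s/(nw_s)$. So $\mathbf E(G_0)_+=O(\ln n)$.

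Properties 1 and 2 give $\mathbf ET=1-v$ and $-\mathbf E\ln f(X)\le\kappa+2+CLv$. So $\mathbf EG_1\le n\kappa+CnLv$.

Given the group containing a move at time $t$, the mean of $K$ is at most $nm(t)+d$. By Jensen's inequality, that move contributes at most $d/(nm(t))$ to $\mathbf EG_2$. Moves from each of the four positions have intensity at most $3nm(t)$. So $\mathbf EG_2=O(L)$.

**Step 5: the estimation error.** For a tick at time $t$, replace its group by an independent copy, and let $Z$ be the resulting fresh count at time $t$. The law of $Z$ depends only on $t$. Its mean is $nm_0(t)$ and its variance is at most $d\,nm_0(t)$. It differs from the true count by at most $d$.

Distinct ticks have distinct true counts. By property 3, each $\ln p_\alpha$ has total variation $O(\ln n)$ on $[1/n,L]$. Replacing $\hat t$ by $\tilde t=\hat t(Z)$ throughout $G_3$ therefore changes it by $O(\ln n)$. After the replacement, its mean is

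$$n\int_0^L\phi(t)\,\mathbf E\,\mathrm{KL}\big(p(t)\|p(\tilde t)\big)\,dt. \tag{13}$$

Property 3 gives $p_\alpha(t)/p_\alpha(\tilde t)\le CnL$, so times $t<1/n$ contribute $O(\ln n)$. For $t\ge1/n$, the bounds $(\ln m_0)'\le-1/2$ and $|\tilde t-t|\le L$ imply

$$|\tilde t-t|\le4L\,\Big|\frac Z{nm_0(t)}-1\Big|,\qquad\text{hence}\qquad\mathbf E(\tilde t-t)^2\le\frac{CL^2}{nm_0(t)}.$$

For positive $p,\tilde p$, we have

$$p\ln\frac p{\tilde p}-p+\tilde p\le\Big(1+\ln_+\frac p{\tilde p}\Big)\frac{(p-\tilde p)^2}p.$$

With $y=p/\tilde p$, this follows from $\ln y\le y-1$ when $y\le1$, and from $(2-1/y)(y-1-\ln y)\ge0$ when $y\ge1$. Summing over the actions and using property 3 gives

$$\mathrm{KL}\big(p(t)\|p(\tilde t)\big)\le C\varepsilon\ln n\cdot\frac{(\tilde t-t)^2}{\min(t,1)}.$$

Since $\phi\le2m_0$, $\varepsilon L\le1$ and $L\le\ln n$, the integral (13) is $O(\ln^3n)$. Adding the four terms proves the lemma. □

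### B.3 Proof of Theorem 3.3

We use the following result of [8]. Let $P,Q$ be laws on a finite set, with relative entropy $\mathcal D<\infty$ in bits. From an infinite sequence of independent samples of $Q$, a randomized procedure can select one that has law $P$. Its index has expected length at most $\mathcal D+2\log_2(\mathcal D+1)+O(1)$ in a fixed prefix-free code.

Choose $\gamma_0\in(0,\gamma)$ with $\gamma_0>\gamma-\eta$, and let $C_1\ge1$ be the constant of Lemma 3.2. Set

$$L=\min\{\gamma_0/\varepsilon,\ \ln(N/2)\},\qquad h=\lceil3C_1Nv\rceil,\qquad n=N-h.$$

For small $\kappa_0$ and large $N$, we have $\theta\ge3/4$ and $h\le N/2$, and Lemma 3.2 applies. For bounded $N$, query the entire ranking.

**The largest jobs.** Query the set of the $h$ largest jobs. For the job of rank $r\le h$, also query $\lfloor\log_{3/2}(h/r)\rfloor$ in unary. This takes at most $\lceil\log_2\binom Nh\rceil+4h=O(NLv)$ queries. Run these jobs last, one at a time, in increasing order of these numbers. While the job of rank $r$ runs, at most $3r/2$ jobs are unfinished.

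**The other jobs.** Sample independent tables that fix the random choices of Algorithm 1 on $n$ jobs, for every possible discrete history. Their law does not depend on the instance. Extend $P$ to tables by drawing the unread entries from their original law, which preserves relative entropy.

Given the algorithm's randomness, the index selected by [8] is a function of the instance. Query its bits and run the selected table. The expected total number $B$ of queries satisfies

$$B\ln2\le N\kappa+O(NLe^{-L}+\ln^3N).$$

Since $1/\varepsilon=1/\kappa+O(1)$ and $\gamma_0>\gamma-\eta$, this is the required bound for small $\kappa_0$.

**The cost.** For $k\le h$, the coefficient of $\delta_k$ is at most $\frac34k(k+1)\le\theta k(k+1)$. For $k=h+j$ with $j\ge1$, its expectation is at most

$$\theta\Big(j+\frac h3\Big)^2+hj+\frac{h(h+1)}2\le\theta k(k+1),$$

where we used $\theta\ge3/4$. By (1), the expected cost is at most $2\theta\,\mathsf{OPT}(x)$. □

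### B.4 Proof of Theorem 3.4

Keep the preceding parameters, and assume again that $N$ is large. We first bound the upper deviations of $G$.

Each summand of $G_1$ has second moment $O(L^2)$, because $\Lambda\le3L$, $T\le L$ and $X\le e^LU$. Independence of the groups gives $\mathrm{Var}(G_1)=O(nL^2)$.

Given the group of a move, the positive part of its term in $G_2$ has mean at most $d/(nm)+\sqrt{d/(nm)}$. Hence $\mathbf E(G_2)_+=O(L\sqrt n)$.

By Pinsker's inequality, the positive part of a log-likelihood ratio has mean at most $\mathrm{KL}+\sqrt{\mathrm{KL}}$. The bound on (13) and the Cauchy–Schwarz inequality give $\mathbf E(G_3)_+=O(\sqrt{n\ln^3n})$.

Altogether, $\mathbf E(G-n\kappa-CnLv)_+=O(\sqrt n\ln^2n)$. Let $G^\star=n\kappa+CnLv+n^{3/4}\ln n$. By Markov's inequality,

$$\omega:=\mathbf P(G>G^\star)=O(n^{-1/4}\ln n).$$

Sample $\lceil ne^{G^\star}\rceil$ independent pairs, each consisting of a table and a sorted sample of $n$ sizes from $f$. Together with the true ranking, each pair determines a value of $G$. Accept it with probability $e^{G-G^\star}\mathbb 1(G\le G^\star)$, using coins drawn in advance. Query the index of the first accepted pair, or the fact that there is none. This always takes at most $(G^\star+O(\ln n))/\ln2$ queries.

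An accepted pair has the law constructed in B.2, conditioned on $G\le G^\star$. This multiplies the bound on the expected cost by at most $1/(1-\omega)$. No pair is accepted with probability at most $e^{-n(1-\omega)}$, and in that case we run RR on all the jobs. The ratio is therefore at most $2\theta+O(N^{-1/4}\ln N)$. Adding the $O(NLv)$ queries for the largest jobs gives the stated budget. □
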